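# Sequential Design with Mutual Information on Random Candidates: Random Pivoting and Critical Nuggets for Matérn Emulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MICE algorithm of Beck and Guillas chooses each run of a computer experiment from a freshly drawn candidate set, by dividing the predictive variance by a leave-one-out variance computed with a nugget. We study this rule as the number $n$ of candidates grows while the current design stays fixed. We assume a radial Matérn correlation with non-integer smoothness $\nu$, and candidates that are independent and uniform in dimension $p\ge2$ or form a random Latin hypercube in dimension $p\ge3$. With a negligible nugget the choice remains random: its limiting density is proportional to the predictive variance raised to the power $p/(2\min\{\nu,1\})$. For $p=2$, $\nu>1$ and a known mean, this is randomly pivoted Cholesky. We find the exact order of the nugget at which this law fails. A slightly larger nugget gives the maximum variance rule, but randomness returns at each of the infinitely many nugget scales $n^{-(2\nu/p)(1+1/M)}$, $M\ge M_0(p,\nu)$. For $\nu<1$ we have $M_0=1$, and the results cover every nugget proportional to $n^{-a}$ with $a\ge0$.

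## 1 Introduction

An expensive simulator is commonly replaced by a Gaussian process (GP) emulator, trained at inputs that are chosen one at a time. The simplest rule, Active Learning MacKay (ALM), takes the input of largest predictive variance. Building on Caselton and Zidek [3], Krause et al. [11] proposed a greedy mutual information (MI) rule, which divides this variance by the variance given all the other candidates. Beck and Guillas [1] observed that two nearly coincident candidates can dominate the MI score. Their algorithm, MICE, puts a nugget in the denominator and draws a new candidate set at every step. The dependence on the candidates is also noted in [10].

Redrawing the candidates makes MICE a randomized algorithm. From which distribution does it choose the next run, and which nuggets remove the influence of the candidates? To our knowledge these questions have not been studied. The bounds in [1, 11] concern regular grids, which have no close pairs. The nearest analysis of the denominator is that of Pauwels et al. [12], who found the asymptotics of its reciprocal, a regularized Christoffel function, when the candidates are replaced by their density; see also [5]. Such results describe a typical candidate. With a small nugget, the candidate that wins is an exceptional one.

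We answer the question for radial Matérn correlations with non-integer smoothness, in the limit of many uniform or Latin hypercube candidates. The answer covers all nuggets of the form $\lambda n^{-a}$, $a\ge0$, when $\nu<1$, and all but a bounded interval of exponents $a$ when $\nu>1$. There are two main findings. First, MI samples from a power of the predictive variance. Rules of this form were introduced deliberately in numerical linear algebra, as randomly pivoted Cholesky and its Gibbs variants [4, 8], and error bounds for randomly pivoted Cholesky are given in [6, 9]. MI carries out such a rule implicitly, with an exponent fixed by the dimension and the smoothness. Second, the effect of the nugget is not monotone. As the nugget increases, the limiting rule alternates infinitely often between ALM and a random choice.

The proofs use the variational formula of [12], the spline spaces of Duchon [7], Poisson limits for small clusters [13, 16], and the link between Poisson extremes and choice probabilities [14]. Our localization step is a form of the screening effect [17]. The main new estimates show that degenerate clusters, although they can have very small leave-one-out variance, are too rare to win.

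Section 2 gives the model and the criteria. Section 3 states the limit theorems, Section 4 compares the nugget regimes, and Section 5 concludes. All proofs are deferred to the appendix.

## 2 Gaussian process modeling and sequential design

### 2.1 The emulator

The design space $\mathcal X\subset\mathbb R^p$ is a closed box. We assume the following throughout.

**(A1)** The GP has a known mean or an unknown constant mean. Its correlation is a Matérn function of the distance $(\sum_c(x_c-x'_c)^2/\ell_c^2)^{1/2}$, with smoothness $\nu>0$ that is not an integer.

We may rescale the coordinates, and multiply the covariance and the nugget by a common constant, without changing any selection. We therefore take $|\mathcal X|=1$ and the covariance

$$K(x,x')=\int_{\mathbb R^p}e^{i\omega\cdot(x-x')}(\theta^2+|\omega|^2)^{-s}\,d\omega,\qquad s=\nu+p/2,\quad\theta>0.\tag{1}$$

The predictive variance after $k$ runs is denoted by $\hat s_k^2$.

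### 2.2 The ALM, MI and MICE criteria

Our second standing assumption concerns the candidates $x_1,\dots,x_n$.

**(A2)** Either $p\ge2$ and the candidates are independent and uniform on $\mathcal X$, or $p\ge3$ and they form a random Latin hypercube design (LHD), with independent uniform permutations and uniform positions within strata.

Let $D_i$ be the predictive variance of the GP at $x_i$ given the other $n-1$ candidates, with a nugget $\tau^2=\tau^2(n)\ge0$ added to the diagonal of their covariance matrix. The selected point is

$$x^*_n\in\operatorname*{arg\,max}_{x_i}\ f_n(x_i)/D_i.\tag{2}$$

With $f_n=\hat s_k^2$ this is the MICE criterion, and without a nugget it is the MI criterion. We need only that the $f_n\ge0$ are continuous, do not depend on the candidates, and converge uniformly to some $f$ with maximum $f_{\max}>0$. Estimated correlation lengths are therefore allowed, by conditioning on the earlier runs.

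We say that the rule *follows ALM* if $f(x_n^*)\to f_{\max}$ in probability.

## 3 Mutual information with many candidates

Our limit laws have a common form. Let $b\ge0$, and let $\Lambda:(b,\infty)\to[0,\infty)$ be continuous and nonincreasing with $\Lambda(\infty)=0$. Define

$$\pi_{b,\Lambda}(x)=\int_{w>bf_{\max}/f(x)}\exp\Big\{-\int_{\mathcal X}\Lambda\Big(\frac{wf(x)}{f(x')}\Big)dx'\Big\}\,|d\Lambda(w)|,\tag{3}$$

with $\pi_{b,\Lambda}(x)=0$ where $f(x)=0$.

### 3.1 The MI criterion: a negligible nugget

Put $\kappa=\min\{\nu,1\}$, $\beta=p/(2\kappa)$ and $\tau_*^2=n^{-2(\nu+\kappa)/p}$.

**Theorem 1.** *Assume (A1) and (A2), and let $\lambda_n=\tau^2/\tau_*^2$.*

*(a) If $\lambda_n\to0$, in particular if $\tau=0$, then $x_n^*$ converges in distribution to the density*
$$f(x)^\beta\Big/\int_{\mathcal X}f^\beta .$$

*(b) If $\lambda_n\to\lambda\in(0,\infty)$, the limiting density is $\pi_{0,\Lambda}$ with $\Lambda(w)=c(1/w-\lambda)_+^\beta$, where $c=c(p,\nu)\in(0,\infty)$. It differs from the density in (a) unless $f$ is constant.*

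*(c) There is $\eta=\eta(p,\nu)>0$ such that the rule follows ALM if $\lambda_n\to\infty$ and $\lambda_n\le n^\eta$.*

The mechanism is as follows. The closest pairs of candidates are about $n^{-2/p}$ apart. A pair at distance $r$ has leave-one-out variance proportional to $r^{2\kappa}$, and the number of pairs within distance $r$ grows as $r^p$. The scores $1/D_i$ thus have a power tail of index $\beta$. Latin hypercube stratification acts at the scale $1/n$, which for $p\ge3$ is too fine to separate these pairs.

The theorem extends to whole designs.

**Corollary 1.** *Assume (A1) and (A2), with known mean and fixed covariance. Start from the empty design, draw an independent candidate set at each step, and let all nuggets be $o(\tau_*^2)$. For fixed $N$, as $n\to\infty$, the first $N$ runs converge in distribution to a sequence whose $(k+1)$-th point has conditional density proportional to $(\hat s_k^2)^\beta$. Moreover,*
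$$\lim_{n\to\infty}E\int_{\mathcal X}\hat s_N^2(x)\,dx\le CN^{-2\nu/p},$$
*with $C$ independent of $N$.*

For $p=2$ and $\nu>1$ we have $\beta=1$, and the limit is exactly continuous randomly pivoted Cholesky [8]. The order $N^{-2\nu/p}$ is the best possible for any design [15]. In this limit, the instability seen in [1] persists, but it does not slow the convergence of the integrated error. The error bound follows from Theorem 1 by the pivot-product argument of Divan and Gilles [6].

### 3.2 The MICE criterion: critical nuggets

Theorem 1(c) might suggest that all larger nuggets give ALM. The next theorem shows that this is false.

Let $d=\lfloor\nu\rfloor$, let $\mathcal P_d$ be the polynomials of degree at most $d$, and let $Q=\dim\mathcal P_d$. A set is *unisolvent* if no nonzero member of $\mathcal P_d$ vanishes on it. For $M\ge Q$ and a unisolvent tuple $y=(y_1,\dots,y_M)$, with repetitions allowed, put

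$$S(y)=\min\Big\{\sum_jq(y_j)^2:\ q\in\mathcal P_d,\ q(0)=1\Big\},\qquad S_M=\sup_yS(y).\tag{4}$$

Taking $q=1$ gives $S_M\le M$. Including the origin in $y$ gives $S_Q\ge1$ and $S_{M+1}\ge S_M+1$. Hence $M-Q+1\le S_M\le M$. For $\nu<1$ we have $S_M=M$, and we set $S_0=0$.

**Theorem 2.** *Assume (A1) and (A2), and let $\tau_M^2=n^{-(2\nu/p)(1+1/M)}$. There is $M_0=M_0(p,\nu)$, equal to $1$ if $\nu<1$, such that the following hold for each integer $M\ge M_0$.*

*(a) Suppose $\tau^2/\tau_M^2\to\lambda\in(0,\infty)$. For every closed box $B\subset\mathcal X$ on which $f<f_{\max}$,*
$$P(x_n^*\in B)\to\int_B\pi_{b,\Lambda},\qquad b=S_{M-1},\quad\Lambda=\lambda^{pM/(2\nu)}\Lambda_M,$$
*where $\Lambda_M$, given in (11), depends only on $p,\nu,M$. The function $\pi_{b,\Lambda}$ is positive exactly where $f>f_{\max}S_{M-1}/S_M$. In particular, the rule does not follow ALM unless $f$ is constant.*

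*(b) Suppose $\tau/\tau_M\to\infty$ and $\tau/\tau_{M+1}\to0$. Then the rule follows ALM, and $\min_iD_i/\tau^2\to1/S_M$ in probability.*

When $\nu<1$, a candidate with $M$ very close neighbors has $D_i\approx\tau^2/M$, the variance of an average of $M$ noisy readings. Between two critical scales, the largest such clusters occur in every part of $\mathcal X$. Their denominators tie, and the numerator decides. At a critical scale, a few clusters with one more point appear at random places, and one of them may win.

### 3.3 The MICE criterion: larger nuggets

**Theorem 3.** *Assume (A1) and (A2). If $\tau^2=\lambda n^{-a}$ with $\lambda>0$ and $0\le a\le2\nu/p$, then the rule follows ALM.*

For $a<2\nu/p$ this agrees with the population asymptotics in [12]. At $a=2\nu/p$, where the critical scales accumulate, the largest scores come instead from clusters of size proportional to $\log n/\log\log n$.

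## 4 A comparison of the nugget regimes

Table 1 collects the results for $\nu<1$, where they cover every exponent $a\ge0$.

*Table 1. The limiting rule for $\tau^2=\lambda n^{-a}$, $\nu<1$ and nonconstant $f$. Here $a_M=(2\nu/p)(1+1/M)$.*

| Exponent | Limiting rule |
|---|---|
| $a>a_1$ | random, with density proportional to $f^{p/(2\nu)}$ |
| $a=a_M$, $M\ge1$ | random, spread over $\{f>(1-1/M)f_{\max}\}$ |
| $a_{M+1}<a<a_M$ | follows ALM |
| $0\le a\le2\nu/p$ | follows ALM |

**Example.** For the exponential correlation in the plane, MI samples in proportion to the square of the predictive variance. The critical nuggets have orders $n^{-1},n^{-3/4},n^{-2/3},n^{-5/8},\dots$, and their exponents accumulate at $-1/2$. For $\nu=5/2$ and $p=4$, MI again samples in proportion to the squared variance, and this law persists for nuggets $o(n^{-7/4})$.

Arguing from regular grids, Beck and Guillas suggest that MI with a very small nugget acts like ALM on dense candidate sets, and they expect MICE with its default constant nugget not to. For random candidates and a fixed current design, the limits are the other way round if "very small" means $o(\tau_*^2)$.

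## 5 Conclusion

Under (A1) and (A2), redrawing the candidates turns greedy mutual information into a random pivoting rule. The nugget needed to suppress close pairs has order $n^{-2(\nu+\min\{\nu,1\})/p}$, and larger clusters restore the randomness at infinitely many larger nuggets.

The results do not quantify how large $n$ must be, so they do not contradict the differences between MICE and ALM reported in [1] for a few hundred candidates. We have not treated integer $\nu$, optimized LHDs, or the tensor-product Matérn correlation used in the experiments of [1]. For $\nu>1$, the nuggets between those of Theorem 1(c) and Theorem 2 remain unclassified.

## Appendix. Proofs of theorems

Write $h=n^{-1/p}$, and let $r_j$ be the distance from $x_1$ to its $j$-th nearest other candidate. Boxes have nonempty interior and lie in $\mathcal X$. Constants $C$ do not depend on $n$.

The candidates are exchangeable. Let $\varrho_k$ be the joint density of $k$ of them. For independent candidates $\varrho_k=1$. For an LHD, $\varrho_k$ vanishes if two of the points share a stratum in some coordinate, and otherwise equals $(n^k/(n)_k)^p$, where $(n)_k=n!/(n-k)!$. Strata have width $O(1/n)$. In both cases

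$$\varrho_k\le e^{pk}\ \text{ for all }k,\qquad \varrho_k=1+o(1)\ \text{ where nonzero, uniformly for }k\le2\log^2n.\tag{5}$$

### A.1 Extreme scores

Let $V_i$ be $1/D_i$ times a positive constant depending on $n$. Put $V(B)=\max_{x_i\in B}V_i$, or $0$ if $B$ contains no candidate. For $b,\Lambda$ as in (3), consider the property

$$P\big(V(B_l)\le w_l\text{ for all }l\big)\to\exp\Big\{-\sum_l|B_l|\Lambda(w_l)\Big\}\tag{6}$$

for all finite families of non-overlapping boxes $B_l$ and levels $w_l>b$.

**Lemma 1.** *Suppose that (6) holds and that $V(B)\ge b-o_P(1)$ for every box. If $b>0$, then $P(x_n^*\in B)\to\int_B\pi_{b,\Lambda}$ for every closed box on which $f<f_{\max}$. If $b=0$ and $\Lambda(0+)=\infty$, this holds for every box. In particular, if $V(B)\to b>0$ in probability for every box, the rule follows ALM.*

*Proof.* Take a Poisson process of points $(x,w)\in\mathcal X\times(b,\infty)$ with intensity $dx\,|d\Lambda(w)|$. The hypotheses say that the $V(B_l)$ converge jointly in law to the maximum of $b$ and the marks $w$ over $B_l$.

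Approximate $f$ uniformly by functions constant on small boxes. Since $V(\mathcal X)$ is tight, the maxima of $f_n(x_i)V_i$ over $B$ and over $B^c$ converge jointly to the independent variables $F(B)$ and $F(B^c)$, where
$$F(E)=\max\Big\{b\sup_Ef,\ \sup_{(x,w):\,x\in E}f(x)w\Big\}.$$
For $t>b\sup_Ef$, the probability $P(F(E)\le t)=\exp\{-\int_E\Lambda(t/f)\}$ is continuous in $t$. If $b>0$, then $F(B^c)\ge bf_{\max}>b\sup_Bf$. If $b=0$ and $\Lambda(0+)=\infty$, then $F(\mathcal X)>0$ almost surely. In either case a tie has probability zero, so $P(x_n^*\in B)\to P(F(B)>F(B^c))$.

This is the probability that the point with the largest $f(x)w$ lies over $B$ and has $f(x)w>bf_{\max}$. Mecke's formula gives (3). The last assertion is the case $\Lambda=0$. ∎

**Lemma 2.** *Fix $M\ge1$ and $b\ge0$, and let $R=R(n)$ satisfy $n^{M+1}R^{pM}\to\zeta\in(0,\infty)$. Let $\Xi$ be a unit Poisson process on $\mathbb R^p$. Assume:*

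*(i) For almost every $(y,\Xi)$, with $y\in\mathbb R^{pM}$, there is a finite $V^*(y,\Xi)$ with the following property. If the candidates are $x+R\{0,y_1,\dots,y_M\}$ and $x+h\Xi_n$, where $\Xi_n$ eventually agrees with $\Xi$ on each bounded set, then the largest score of the first $M+1$ tends to $V^*(y,\Xi)$. For each $w>b$, the set $\{V^*=w\}$ is null.*

*(ii) For each $w>b$, $\ \lim_{A\to\infty}\limsup_n nP(V_1>w,\ r_M>AR)=0$.*

*Then (6) holds with the finite, continuous function*
$$\Lambda(w)=\frac{\zeta}{(M+1)!}\int_{\mathbb R^{pM}}P\big(V^*(y,\Xi)>w\big)\,dy.\tag{7}$$

*Proof.* Note that $nR^p\to0$, and that $nR\to\infty$ when $p\ge3$. Call a set of $M+1$ candidates a *cluster* if its diameter is at most $AR$. Let $\mathcal N$ count the clusters that lie in some $B_l$ and contain a score above $w_l$. Let $\Lambda^A$ be (7) restricted to $\operatorname{diam}\{0,y_1,\dots,y_M\}\le A$. We compute the $k$-th factorial moment of $\mathcal N$.

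By (5), a connected union of clusters with $j$ points contributes a factor $O(n^jR^{p(j-1)})$. This is $O(1)$ for $j=M+1$ and $o(1)$ for larger $j$. Hence only disjoint clusters matter.

Place $k$ disjoint clusters at $x^\alpha+R\{0,y_1^\alpha,\dots,y_M^\alpha\}$, $\alpha\le k$. The number of index choices, times the Jacobian, tends to $(\zeta/(M+1)!)^k$. For almost all $(x^\alpha,y^\alpha)$ the joint density tends to $1$.

Condition on these positions, and view the other candidates in the coordinates $(x-x^\alpha)/h$. On bounded sets their correlation functions of order $m$ tend to $1$ almost everywhere and are at most $C^m$, by (5). Inclusion–exclusion and Scheffé's lemma give convergence in total variation, on bounded sets, to $k$ independent copies of $\Xi$. We can therefore couple them with these copies so that, with probability tending to one, they agree on balls of slowly growing radius.

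By (i) and dominated convergence, the factorial moment tends to $(\sum_l|B_l|\Lambda^A(w_l))^k$. Thus $\mathcal N$ has a Poisson limit with mean $\sum_l|B_l|\Lambda^A(w_l)$.

Disjoint clusters have different members, so $\Lambda^A(w)\le\limsup_n nP(V_1>w)$. The right side is finite by (ii), because $nP(r_M\le A'R)=O(1)$ for each $A'$. Hence $\Lambda$ is finite. By (i) it is continuous and vanishes at infinity.

Finally, $\{\mathcal N=0\}$ differs from the event in (6) only if a cluster straddles the boundary of a box, or if a candidate with score above $\min_l w_l$ has its $M$-th neighbor farther than $AR/2$. The first event has probability $O(R)$, and (ii) controls the second. Let $A\to\infty$. ∎

### A.2 The leave-one-out variance

For real $g(z)=\int e^{i\omega\cdot z}\hat g(\omega)\,d\omega$ in $H^s=H^s(\mathbb R^p)$, and a measure $\mu$, put
$$\|g\|_r^2=\int|\hat g|^2(\theta^2r^2+|\omega|^2)^s\,d\omega,\qquad\Pi_r(\mu)=\inf_{g(0)=1}\Big\{\|g\|_r^2+\int g^2d\mu\Big\}.$$
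The norm $\|\cdot\|_1$ is the reproducing kernel norm of (1). For a known mean, $D_i$ is the squared distance in $H^s\oplus\mathbb R^{n-1}$ from $(K(\cdot,x_i),0)$ to the span of the vectors $(K(\cdot,x_j),\tau\mathbf e_j)$, $j\ne i$. Passing to the orthogonal complement and rescaling by any $r>0$ gives

$$\frac{r^{2\nu}}{D_i}=\Pi_r\Big(\frac{r^{2\nu}}{\tau^2}\sum_{j\ne i}\delta_{(x_j-x_i)/r}\Big).\tag{8}$$

When $\tau=0$, $g$ must vanish at the listed points, and we read $0/0=0$. For an unknown mean the kriging weights sum to one. Then (8) holds with $g\in H^s+\mathbb R$, where constants have zero norm. The arguments below cover both cases.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$. For bounded $r$ we have $\|g\|_r\le C\|g\|_{H^s}$. Testing (8) with $g=\chi$ and $r=r_j$ gives

$$1/D_1\le(j-1)/\tau^2+Cr_j^{-2\nu}.\tag{9}$$

Formula (8) also shows that $W_i=\tau^2/D_i$ is nondecreasing in $\tau$.

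To describe the limit $r\to0$, let
$$E_z(\omega)=\Big(e^{i\omega\cdot z}-\sum_{k\le d}\frac{(i\omega\cdot z)^k}{k!}\Big)|\omega|^{-s},\qquad T\phi(z)=\int E_z\phi\,d\omega .$$
Since $d<\nu<d+1$, we have $\|E_z\|_2=C|z|^\nu$. The map $z\mapsto E_z$ is continuous into $L^2$, and is $C^1$ if $\nu>1$. Weak convergence of $\phi_n$ therefore gives locally uniform convergence of $T\phi_n$, and of the gradients if $\nu>1$. The map $T$ is injective, as one sees by testing against functions whose Fourier transforms lie in $C_c^\infty(\mathbb R^p\setminus\{0\})$.

Let $\mathcal G$ be the space of real functions $g=q+T\phi$ with $q\in\mathcal P_d$ and $\phi\in L^2$. This representation is unique, since $T\phi(z)=O(|z|^\nu)$. Set $[g]=\|\phi\|_2$. Then $[g(L\,\cdot)]=L^\nu[g]$. Also $H^s+\mathbb R\subset\mathcal G$, and on this subspace $\|g\|_r\downarrow[g]$ as $r\downarrow0$. Define
$$\Pi(\mu)=\inf\Big\{[g]^2+\int g^2d\mu:\ g\in\mathcal G,\ g(0)=1\Big\}.$$
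We write $\|q\|$ for the Euclidean norm of the coefficients of $q$.

**Lemma 3.** *Given $g\in\mathcal G$, $\varepsilon>0$ and a ball, there is $\psi\in C_c^\infty$ with $0\le\psi\le1$ and $\psi=1$ on the ball, such that $\psi g\in H^s$ and $[\psi g]\le[g]+\varepsilon$.*

*Proof.* Split $\phi$ at $|\omega|=1$. The low frequencies give a function whose derivatives of each order are $O([g])$ on the unit ball. The high frequencies give a function of $H^s$ norm $O([g])$, minus a polynomial with coefficients $O([g])$. Hence $\|\chi g\|_{H^s}\le C(\|q\|+[g])$.

Apply this to $L^{-\nu}g(L\,\cdot)$. It follows that $[\chi(\cdot/L)g]$ is bounded for $L\ge1$. The function $g-\chi(\cdot/L)g$ vanishes for $|z|\le L/2$, so it equals $T\phi_L$ with $\phi_L$ bounded in $L^2$. Every weak limit point $\phi_\infty$ as $L\to\infty$ has $T\phi_\infty=0$, so $\phi_L\to0$ weakly. By Mazur's lemma, convex combinations with arbitrarily large $L$ tend to zero in norm. Take $\psi$ to be the corresponding combination of the $\chi(\cdot/L)$. ∎

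**Lemma 4.** *Let locally finite measures $\mu_n$ converge vaguely to $\mu$, whose support is unisolvent.*

*(a) If $[g_n]^2+\int g_n^2d\mu_n$ is bounded, a subsequence converges locally uniformly, and locally in $C^1$ if $\nu>1$, to some $g\in\mathcal G$. Along it, $[g]\le\liminf[g_n]$ and $\int g^2d\mu\le\liminf\int g_n^2d\mu_n$.*

*(b) The infimum $\Pi(\mu)$ is attained and lies in $(0,\infty)$. If $r=r(n)\to0$, then $\Pi_{r}(\mu_n)\to\Pi(\mu)$.*

*Proof.* (a) Write $g_n=q_n+T\phi_n$, and pass to a subsequence on which $\phi_n$ converges weakly. Choose $\psi\in C_c$, $0\le\psi\le1$, such that $q\mapsto\int\psi q^2d\mu$ is positive definite on $\mathcal P_d$. The same holds uniformly for $\mu_n$ with $n$ large. Since $T\phi_n$ is locally bounded, the $q_n$ are bounded, and a further subsequence converges. The inequalities follow from weak lower semicontinuity and vague convergence.

(b) Part (a) with $\mu_n=\mu$ gives a minimizer. The minimum is finite by testing with $\chi$, and positive by unisolvence. Part (a) also gives $\liminf\Pi_r(\mu_n)\ge\Pi(\mu)$. For the reverse inequality, test with the minimizer cut off by Lemma 3. ∎

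The next lemma shows that a small variance is rarely caused by three or more nearby points. Let $D_1^0\le D_1$ be the leave-one-out variance without nugget.

**Lemma 5.** *There are $\delta,C>0$ such that, for all $t>0$ and $0<\rho\le\delta$,*
$$P\big(D_1^0\le t^2h^{2\nu},\ r_2\le\rho h\big)\le Ct^p\rho^{1/4}.$$

*Proof.* Use (8) with $r=\delta h$, where $\delta\le1$. Let $z_1,\dots,z_m$ be the rescaled neighbors in the unit ball, in order of distance. On the event in question, $m\ge2$ and $|z_2|\le\rho/\delta$.

The affine function $\ell_v(z)=1-z\cdot v/|v|^2$ equals $1$ at the origin and vanishes at $v$. Thus $\chi\prod_j\ell_{z_j}$ is an admissible test function. We may also replace $\ell_{z_1}\ell_{z_2}$ by $\ell_v$, where $v$ is the point nearest the origin on the line through $z_1$ and $z_2$. If $\alpha$ is the angle between $z_1$ and $z_2$, then
$$|v|=\frac{|z_1||z_2|\sin\alpha}{|z_1-z_2|}\ge\tfrac12|z_1|\sin\alpha .$$
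The space $C^{\lceil s\rceil}$ on the unit ball is a Banach algebra. So one of these two test functions has norm at most
$$C_0^m\Big/\Big(|z_1|\max\{|z_2|,\sin\alpha\}\prod_{j\ge3}|z_j|\Big),$$
with $C_0$ independent of $\delta$. By (8), this norm is at least $\delta^\nu/t$. Since $\max\{|z_2|,\sin\alpha\}^p\ge|z_2|^{p-1/2}(\sin\alpha)^{1/2}$, we obtain
$$|z_1|^p\le\delta^{-p\nu}t^pC_0^{pm}(\sin\alpha)^{-1/2}|z_2|^{1/2-p}\prod_{j\ge3}|z_j|^{-p}.$$

Integrate first over $z_1$ in polar coordinates. The factor $(\sin\alpha)^{-1/2}$ is integrable on the sphere because $p\ge2$. Next integrate the unordered points $z_3,\dots,z_m$ over $|z_2|\le|z|\le1$. By (5) and $nh^p=1$, the probability is at most
$$Ct^p\int_{|z_2|\le\rho/\delta}|z_2|^{1/2-p}\sum_{m\ge2}\frac{\big(C_1\delta^p\log(1/|z_2|)\big)^{m-2}}{(m-2)!}\,dz_2=Ct^p\int_{|z_2|\le\rho/\delta}|z_2|^{1/2-p-C_1\delta^p}dz_2,$$
with $C_1$ independent of $\delta$. Choose $\delta$ so that $C_1\delta^p\le1/4$. ∎

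### A.3 Proofs of the main results

*Proof.* [Theorem 1] Suppose first that $\lambda_n\to\lambda\in[0,\infty)$. We apply Lemma 2 with $M=1$, $R=h^2$, $b=0$ and $V_i=\tau_*^2/D_i$.

**Step 1: condition (i).** Let $\{u,u'\}=\{0,y\}$ and $v=u'-u\ne0$. We claim that the score of the candidate $x+Ru$ satisfies

$$V\to1/(\lambda+\gamma(v)),\tag{10}$$

where $\gamma$ is finite, positive, even and homogeneous of degree $2\kappa$. Write $\gamma=\gamma(v)$ and $\vartheta_n=\gamma/(\gamma+\lambda_n)$. Then $\vartheta_n^2/\gamma+(1-\vartheta_n)^2/\lambda_n=1/(\lambda_n+\gamma)$.

For $\nu>1$, define
$$\gamma(v)=\sup\{(v\cdot\nabla g(0))^2:\ g\in\mathcal G,\ [g]\le1,\ g=0\text{ on }\Xi\cup\{0\}\}.$$
This is finite by Lemma 4(a), since $\Xi$ is almost surely unisolvent. It is positive, by testing with a function supported near $0$. Formula (8) with $r=h$, after multiplying $g$ by $h$, reads
$$V=\inf_{g(hu)=h}\Big\{\|g\|_h^2+\frac{g(hu')^2+\sum_{z\in\Xi_n}g(z)^2}{\lambda_nh^2}\Big\}.$$

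For the upper bound, Lemma 3 gives a compactly supported $g_0\in H^s$ that vanishes on $\Xi\cup\{0\}$, with $v\cdot\nabla g_0(0)=-1$ and $[g_0]^2\le1/\gamma+\varepsilon$. Take $\psi\in C_c^\infty$ equal to $1$ near $0$ and to $0$ on $\Xi$. Choose $g_n=A_ng_0+A_n'\psi$ with $g_n(hu)=h$ and $g_n(hu')=h(1-\vartheta_n)$. Then $A_n-\vartheta_n\to0$ and $A_n'\to0$. Hence $\limsup V\le1/(\lambda+\gamma)+\varepsilon$.

For the lower bound, take near-minimizers $g_n$ along a subsequence that attains $\liminf V$. Then $\sum_{\Xi_n}g_n^2\to0$. By Lemma 4(a) we may assume that $g_n\to g$ locally in $C^1$, with $g=0$ on $\Xi\cup\{0\}$. We may also assume that $g_n(hu')^2/(\lambda_nh^2)\to\xi^2$ for some $\xi\ge0$. Since $g_n(hu')/h\to1+v\cdot\nabla g(0)$,
$$1\le|1+v\cdot\nabla g(0)|+|v\cdot\nabla g(0)|\le\sqrt\lambda\,\xi+\sqrt\gamma\,[g].$$
By Cauchy–Schwarz, $\liminf V\ge\xi^2+[g]^2\ge1/(\lambda+\gamma)$.

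For $\nu<1$, define $\gamma(v)=\|E_v\|_2^2=\max\{(g(u')-g(u))^2:[g]\le1\}$. Formula (8) with $r=R$ reads
$$V=\inf_{g(u)=1}\Big\{\|g\|_R^2+\frac{g(u')^2+\sum_{z\in\Xi_n}g(z/h)^2}{\lambda_n}\Big\}.$$
The lower bound follows from $1\le|g(u')|+\sqrt\gamma\,[g]$ and Cauchy–Schwarz. For the upper bound, Lemma 3 gives compactly supported $g_0,\psi\in H^s$ with
$$g_0(u)=0,\quad g_0(u')=-1,\quad[g_0]^2\le1/\gamma+\varepsilon,\qquad\psi(u)=\psi(u')=1,\quad[\psi]\le\varepsilon.$$
Test with $\psi+\vartheta_ng_0$. The points $z/h$ eventually lie outside its support. This proves (10).

By homogeneity, the level sets of the limit in (10) are null. So (i) holds.

**Step 2: condition (ii).** Suppose $V_1>w$. If $\nu<1$, then (9) with $j=1$ gives $r_1\le CR$, which suffices.

If $\nu>1$, test (8) at scale $r_2$ with $\chi\ell_{z_1}$, where $z_1$ is the rescaled nearest neighbor. This gives $r_1^2r_2^{2\nu-2}\le CD_1^0\le Ch^{2\nu+2}$. Thus $r_1>Ah^2$ forces $r_2\le CA^{-1/(\nu-1)}h$. Lemma 5 with $t=h/\sqrt w$ gives, for large $A$,
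$$nP(V_1>w,\ r_1>AR)\le CA^{-1/(4(\nu-1))}.$$

**Step 3: parts (a) and (b).** By Lemma 2 and homogeneity, (6) holds with
$$\Lambda(w)=c(1/w-\lambda)_+^\beta,\qquad c=\tfrac12E\,|\{v:\gamma(v)<1\}|.$$
The constant $c$ is positive because $\gamma$ is finite, and it is finite by Lemma 2. Lemma 1 gives the limiting density $\pi_{0,\Lambda}$. Substituting $1/w=\lambda+tf(x)$ in (3) yields
$$\pi_{0,\Lambda}(x)=f(x)^\beta\int_0^\infty c\beta t^{\beta-1}e^{-H(t+\lambda/f(x))}dt,\qquad H(t)=c\int_{\mathcal X}(tf-\lambda)_+^\beta .$$
For $\lambda=0$ the integral over $t$ equals $1/\int f^\beta$. For $\lambda>0$ it is strictly increasing in $f(x)$. This proves (a) and (b).

**Step 4: part (c).** For $\nu<1$ we have $\tau_*=\tau_1$, and (c) follows from Theorem 2(b), which is proved independently below.

Let $\nu>1$, and use the scores $W_i=\tau^2/D_i$. By monotonicity in $\tau$ and Step 3, for $0<w<1$ and every $\lambda>0$,
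$$\limsup P(W(B)\le w)\le\exp\{-c|B|\lambda^\beta(1/w-1)^\beta\}.$$
Letting $\lambda\to\infty$ gives $W(B)\ge1-o_P(1)$.

Put $t=\sqrt{\lambda_n}\,h$. If $W_1>1+\varepsilon$, then $D_1^0\le t^2h^{2\nu}$, and (9) gives $r_2\le Ct^{1/\nu}h$. By Lemma 5,
$$nP(W_1>1+\varepsilon)\le C\lambda_n^{p/2+1/(8\nu)}h^{1/(4\nu)}\to0$$
if $\eta$ is small. So $W(B)\to1$ in probability for every box, and Lemma 1 applies. ∎

*Proof.* [Corollary 1] At a design with distinct points, $\hat s_k^2(x)$ is jointly continuous in $x$, the design and the nugget. Theorem 1(a) allows $f_n$ to vary, so the transition laws converge along every sequence of designs with such a limit. The limiting laws have densities, so their points are almost surely distinct. Induction gives joint convergence. The integrated variance is bounded and almost surely continuous, so its expectation converges.

For the limiting sequence put $Z_k=\int(\hat s_k^2)^\beta$, which is nonincreasing in $k$. The first $N$ points have density $(\det K_N)^\beta/(Z_0\cdots Z_{N-1})$, where $K_N$ is their covariance matrix. Hence
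$$EZ_N^N\le E(Z_0\cdots Z_{N-1})=\int_{\mathcal X^N}(\det K_N)^\beta .$$

For each $m$ there is a grid of at most $m$ points on which kriging has variance at most $Cm^{-2\nu/p}$ throughout $\mathcal X$ [18]. So $K_N$ is a matrix of rank at most $m$ plus a positive semidefinite matrix of trace at most $CNm^{-2\nu/p}$. Its $j$-th largest eigenvalue is therefore at most $CNj^{-1-2\nu/p}$, and Stirling's formula gives $\det K_N\le(CN^{-2\nu/p})^N$. Since $\beta\ge1$, Jensen's inequality gives
$$E\int\hat s_N^2\le(EZ_N^N)^{1/(\beta N)}\le CN^{-2\nu/p}.\qquad∎$$

*Proof.* [Theorem 2] Let $M\ge Q$, and suppose first that $\tau^2/\tau_M^2\to\lambda\in(0,\infty)$. We apply Lemma 2 to the scores $W_i$, with $R=\tau^{1/\nu}$, $\zeta=\lambda^{pM/(2\nu)}$ and $b=S_{M-1}$. When $d\ge1$ we take $M>Q$. By (8), $W_i=\Pi_R(\sum_{j\ne i}\delta_{(x_j-x_i)/R})$.

**Step 1: condition (i).** Since $R=o(h)$, the points $x+h\Xi_n$ escape to infinity on the scale $R$. For almost every $y$, Lemma 4(b) gives the limit
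$$V^*(y)=\max_{0\le i\le M}\Pi\Big(\sum_{j\ne i}\delta_{y_j-y_i}\Big),\qquad y_0=0.$$
Define

$$\Lambda_M(w)=\frac{|\{y\in\mathbb R^{pM}:V^*(y)>w\}|}{(M+1)!},\qquad w>S_{M-1}.\tag{11}$$

For a unisolvent tuple of distinct nonzero points, and $t>0$,
$$\Pi\Big(\sum_j\delta_{ty_j}\Big)=\min_{g(0)=1}\Big\{t^{-2\nu}[g]^2+\sum_jg(y_j)^2\Big\}\le S(y).$$
A minimizer has $[g]>0$. Otherwise it is a polynomial that is nonzero at some $y_j$, and a small bump there lowers the sum to first order at a second-order cost. The minimum is therefore strictly decreasing in $t$. So is $V^*(ty)$, and polar coordinates show that the level sets of $V^*$ are null. Thus (i) holds.

As $t\to0$ the minimizer has $[g]^2\le Mt^{2\nu}$, so the minimum tends to $S(y)$. The function $S$ is continuous on the open set of unisolvent tuples. It follows that $\Lambda_M(w)>0$ for $w<S_M$ and $\Lambda_M(w)=0$ for $w\ge S_M$.

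**Step 2: condition (ii).** Let $y_1,y_2,\dots$ be the neighbors of $x_1$ in order of distance, centered at $x_1$ and divided by $R$. Put $m=M-Q+1$. If $W_1>w>S_{M-1}\ge m-1$, then (9) gives $|y_m|\le A_0$ for a constant $A_0$. For $\nu<1$ we have $m=M$, which proves (ii) for all $M\ge1$.

Now let $d\ge1$. We show that $y_M$ can be far away only if the first $m$ neighbors lie close to the zero set of a polynomial. Put
$$\sigma=\min_{q\in\mathcal P_d,\,\|q\|=1}\ \max_{j\le m}|q(y_j)|.$$
Almost surely $(y_1,\dots,y_{M-1})$ is unisolvent. Let $q$ attain the minimum in (4) for this tuple. Since $m\le M-1$, we have $\sigma\|q\|\le\sqrt M$.

Suppose $1\le L\le|y_M|\le2L$. As $RL\le\operatorname{diam}\mathcal X$, testing with $\chi(\cdot/L)q$ gives
$$w<W_1\le S_{M-1}+CL^{2(d-\nu)}\|q\|^2 .$$
Hence $\sigma\le CL^{-(\nu-d)}$.

The multivariate Remez inequality [2] implies that $|\{|z|\le A_0:|q(z)|\le\varepsilon\}|\le C\varepsilon^{1/d}$ whenever $q\in\mathcal P_d$ and $\|q\|=1$. The unit sphere of $\mathcal P_d$ has an $\varepsilon$-net with $O(\varepsilon^{-Q})$ elements. So the $m$-tuples in the ball of radius $A_0$ with $\sigma\le\varepsilon$ have measure $O(\varepsilon^{m/d-Q})$. The remaining $Q-1$ neighbors lie in the ball of radius $2L$. By (5) and $n(nR^p)^M=O(1)$,
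$$nP(W_1>w,\ L\le|y_M|\le2L)\le CL^{\,p(Q-1)-(\nu-d)(m/d-Q)}.$$
The exponent is at most $-1$ for all $M\ge M_1(p,\nu)$. Summing over $L=A,2A,4A,\dots$ proves (ii) for these $M$. Set $M_1=1$ if $\nu<1$.

**Step 3: conclusion.** For $M\ge M_1$, Lemma 2 gives (6) with $\Lambda=\lambda^{pM/(2\nu)}\Lambda_M$. Now consider a general sequence $\tau$. Compare it with $\sqrt\lambda\,\tau_M$, using the monotonicity of $W_i$, and let $\lambda\to\infty$ or $\lambda\to0$. For every box $B$ this gives

$$\tau/\tau_M\to\infty\ \Rightarrow\ W(B)\ge S_M-o_P(1),\qquad\tau/\tau_M\to0\ \Rightarrow\ W(B)\le S_{M-1}+o_P(1).\tag{12}$$

Take $M_0=M_1+1$ if $\nu>1$, and $M_0=1$ if $\nu<1$.

In (a) with $M\ge2$, (12) for the index $M-1$ gives $W(B)\ge b-o_P(1)$. For $M=1$ we have $b=0$, and $\Lambda_1(0+)=\infty$ because $V^*>0$. Lemma 1 now gives the limit. By Step 1, (3) is positive exactly when $bf_{\max}<S_Mf(x)$.

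In (b), (12) for the indices $M$ and $M+1$ gives $W(B)\to S_M$ in probability for every box. Lemma 1 applies again. ∎

*Proof.* [Theorem 3] For a scale $r\to0$ put $m=\tau^2r^{-2\nu}$. By (8),
$$V_i=r^{2\nu}/D_i=\Pi_r(\mu_i),\qquad\mu_i=m^{-1}\sum_{j\ne i}\delta_{(x_j-x_i)/r}.$$
By Lemma 1, it suffices to choose $r$ so that $V(B)$ tends in probability to the same positive constant for every box. By (5), the number $\mathcal N(U)$ of candidates in a set $U$ satisfies

$$E(\mathcal N(U))_k\le(1+o(1))(n|U|)^k,\qquad k\le2\log^2n.\tag{13}$$

**Case $a<2\nu/p$.** Take $r=(\tau^2/n)^{1/(2\nu+p)}$. Then $m=nr^p$ grows as a positive power of $n$. Let $b=\Pi(\mathrm{Leb})>0$.

Apply Markov's inequality to (13) with $k=\lceil\log^2n\rceil$. With probability tending to one, every cube of a grid of side $\varepsilon r$ holds at most $(1+\varepsilon)\varepsilon^pm$ candidates. Test every $V_i$ with one compactly supported near-minimizer for $\Pi(\mathrm{Leb})$, supplied by Lemma 3. Letting $\varepsilon\to0$ gives $V(\mathcal X)\le b+o_P(1)$.

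For the lower bound, fix an interior point $x$ of $B$. For each cube $U$ and large $n$, $\mathcal N(x+rU)$ has mean $m|U|$. By (13) with $k=2$, its variance is $o(m^2)$. So the candidate nearest to $x$ is at distance $o_P(r)$, and its measure $\mu_i$ tends vaguely to Lebesgue measure in probability. By Lemma 4(b), its score tends to $b$.

**Case $a=2\nu/p$.** Choose $r$ so that $m=\frac{2\nu}{2\nu+p}\log n/\log\log n$. Then $nr^p$ is a constant multiple of $m^{-p/(2\nu)}$. If $U$ is a ball of radius $rm^{o(1)}$ and $k\sim cm$ with $c>0$, Stirling's formula gives

$$(n|U|)^k/k!=n^{-c+o(1)}.\tag{14}$$

By (5), (14) and a union bound, with probability tending to one no candidate has more than $(1+\varepsilon)m$ neighbors within distance $Ar$. Testing with $\chi(\cdot/A)$ then gives $V(\mathcal X)\le1+\varepsilon+CA^{-2\nu}$.

For the lower bound, fix $\mu=\sum_{l=0}^Qc_l\delta_{z_l}$ with distinct points, positive weights and unisolvent support. Take $z_0=0$, $c_0=1-2\varepsilon$ and total mass $1-\varepsilon$. Choose of order $n$ sites $x$ in a smaller box inside $B$, at least $h$ apart. Call a site *good* if, for each $l$, the ball $U_l$ of radius $r/\log m$ about $x+rz_l$ contains exactly $k_l=\lceil c_lm\rceil$ candidates. For large $n$ all these balls are disjoint. By (14),
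$$P_n=\prod_l(n|U_l|)^{k_l}/k_l!=n^{-1+\varepsilon+o(1)}.$$

By (5), the expected number of ways to choose $k_l$ candidates from each $U_l$ is $(1+o(1))P_n$. For an LHD this uses that the fraction of configurations with a shared stratum is $O(m^2\log m/(nr))=o(1)$. Choices that leave a further candidate in some $U_l$ contribute $o(P_n)$, because $n|U_l|\to0$. Thus a site is good with probability $(1+o(1))P_n$. By (5) again, two given sites are both good with probability at most $(1+o(1))P_n^2$.

Since $nP_n\to\infty$, Chebyshev's inequality gives a good site with probability tending to one. Take a candidate in its ball $U_0$, and discard the candidates outside $\bigcup_lU_l$, which can only lower its score. The remaining measure tends to $\mu$. By Lemma 4(b), the score is at least $\Pi(\mu)-o(1)\ge1-2\varepsilon-o(1)$. Hence $V(B)\to1$ in probability. ∎
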